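# The Disparate Effects of Partial Information under Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study disparities between two groups of strategic agents who have different costs of changing their features and who see a linear scoring rule through Gaussian noise. Avasarala, Wang and Ziani showed that when agents hold an isotropic Gaussian prior, the utility disparity is bounded over all noise levels and vanishes at most twice. We remove the Gaussian assumption on the prior.

Let $\rho^2$ be the prior's mean squared distance from the deployed rule. The score disparity always stays within a dimension-free multiple of $\rho$ of its full-information value. For the utility disparity with $d$ features and a well-conditioned cost gap, the worst deviation has exact order $(d/\log d)^{1/4}\rho^2$. Without any moment assumption, we give a necessary and sufficient tail condition for the utility disparity to be bounded. We also extend the known condition for an intermediate minimum, and show that the disparity can change sign infinitely often. In one dimension, our upper bound answers a question of Chen on the robustness of posterior means.

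## 1 Introduction

People who are scored by an algorithm often have to decide where to spend effort without knowing the algorithm well. A loan applicant, for instance, combines what the lender discloses with what she already believes. When some applicants can change their features more cheaply than others, the amount of disclosure affects who gains.

Avasarala, Wang and Ziani (2025) model this with a linear rule, quadratic costs, and a signal of noise level $\sigma$. Agents who take the signal literally overspend, and their utility disparity is unbounded in $\sigma$. The main result of that paper (Theorem 4.10 and Lemma 4.11) concerns Bayesian agents with prior $\mathcal N(\theta_0,\gamma^2I)$. Their utility disparity is bounded. It decreases in $\sigma$ if $\gamma$ is at most a threshold $\gamma_c$, and has a single interior minimum otherwise.

That analysis depends on the posterior mean being linear in the signal. Linearity fails for natural beliefs, such as a finite list of candidate rules or a heavy-tailed prior. Does Bayesian updating itself keep disparities under control, or is this a property of Gaussian beliefs? If agents are nearly right about the rule, how much disparity can partial disclosure create?

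**Summary of Contributions.**

- In Section 4.1, we give a sharp, dimension-free bound on the **score disparity** for every prior with finite variance.
- In Section 4.2, we determine the **worst-case size of the utility disparity**. Its deviation from the full-information value is at most of order $(d/\log d)^{1/4}\rho^2$, and finitely supported priors attain this order (Theorem 4.2).
- In Section 4.3, we characterize **exactly which priors give a bounded utility disparity** (Theorem 4.5). We extend the condition $\gamma>\gamma_c$ to all priors with four moments, and show that the limit of two Neutrality points does not extend.
- In Section 5, we bound both disparities when the groups hold **different priors**.

**Related work.** Strategic classification was introduced by Hardt et al. (2016). Hu et al. (2019) and Milli et al. (2019) studied the effect of unequal costs. Models of incomplete information include noisy responses (Jagadeesan et al., 2021), learning from peers (Bechavod et al., 2022), Bayesian agents (Cohen et al., 2024), and ambiguity (Hikri and Rosenfeld, 2026). Efthymiou et al. (2025) study the price of fair incentives when agents learn from peers.

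Technically, our question concerns the risk of a posterior mean at a fixed parameter. Verdú (2010) expressed the integral of this risk over signal-to-noise ratios as a relative entropy. His formula controls averages over noise levels, whereas we need the worst level. The closest result is that of Chen (2023), who bounds the risk uniformly in $\sigma$ in one dimension when the prior has tails $O(r^{-k})$ for some $k>2$. We go further in two ways.

- *(i) Assumptions.* Chen asks for a bound in terms of variances alone. The December 2024 version of his note retracts an earlier proof of such a bound and adds the tail condition. We prove the bound without it, and we find the exact tail condition for boundedness at a fixed parameter.
- *(ii) Dimension.* We treat every dimension and obtain the optimal dependence on it.

Our lower bound draws on the freezing transition in the random energy model of Derrida (1981). The exponent $1/4$, with a random construction at a similar scale, also appears in the Gaussian surface area of convex sets (Ball, 1993; Nazarov, 2003). Our tail analysis is guided by the threshold behavior of Bayes rules for sparse two-point priors (Donoho et al., 1992).

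## 2 Model and preliminaries

We use the model of Avasarala et al. (2025), with a general prior. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $|x|_Q^2=x^\top Qx$. A learner deploys a fixed rule $\theta_*\in\mathbb R^d\setminus\{0\}$, which gives features $x$ the score $\theta_*^\top x$. An agent observes
$$S=\theta_*+\sigma Z,\qquad Z\sim\mathcal N(0,I_d),\quad \sigma>0 .$$

**Principal-Agent interaction.** The agent knows $\sigma$ and has a prior $\pi$, which may be any probability measure on $\mathbb R^d$. Both groups share this prior until Section 5. An agent in group $g\in\{1,2\}$ pays $\frac12|\Delta x|_{A_g}^2$ to change her features by $\Delta x$, where $A_g\succ0$. She chooses the change $\Delta x_g$ that maximizes posterior expected score minus cost. We denote her posterior mean by $\hat\theta$. It exists for every prior, by Lemma A.1.

We measure the inaccuracy of the prior by
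$$\rho^2=\int|\theta-\theta_*|^2\,d\pi(\theta)\in[0,\infty].$$
When the prior mean $\theta_0$ exists, we put $\delta=\theta_0-\theta_*$.

**Fairness metrics.** With expectations taken over $Z$, the *score disparity* and the *utility disparity* are
$$\mathcal F_s(\sigma)=\mathbb E[\theta_*^\top\Delta x_1]-\mathbb E[\theta_*^\top\Delta x_2],$$
$$\mathcal F_u(\sigma)=\mathcal F_s(\sigma)-\tfrac12\mathbb E|\Delta x_1|_{A_1}^2+\tfrac12\mathbb E|\Delta x_2|_{A_2}^2 .$$
Following Avasarala et al., we call a positive disparity *Exploitation*, a zero disparity *Neutrality*, and a negative disparity *Burden*.

**Cost disparities.** Group 1 has the lower costs.

**Assumption 2.1.** $A_1\prec A_2$.

The *cost gap* $\Omega=A_1^{-1}-A_2^{-1}$ then has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$.

## 3 Preliminaries: Agent Best Responses

Both disparities are determined by the error of the posterior mean. For $Q\succ0$, define
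$$R_Q(\sigma)=\mathbb E|\hat\theta-\theta_*|_Q^2,\qquad R=R_I .$$
Agents who know $\theta_*$ produce the full-information disparities $\mathcal F_s^0=|\theta_*|_\Omega^2$ and $\mathcal F_u^0=\frac12|\theta_*|_\Omega^2$. Agents who act on the prior mean produce the utility disparity $\mathcal F_u^\infty=\mathcal F_u^0-\frac12|\delta|_\Omega^2$. The following lemma is proved in Appendix A.

**Lemma 3.1.** *In equilibrium, $\Delta x_g=A_g^{-1}\hat\theta$. The expected utility gain of group $g$ is $\frac12|\theta_*|^2_{A_g^{-1}}-\frac12R_{A_g^{-1}}(\sigma)$. Under a common prior,*
$$\mathcal F_s(\sigma)=\mathcal F_s^0+\theta_*^\top\Omega\,\mathbb E[\hat\theta-\theta_*],\qquad \mathcal F_u(\sigma)=\mathcal F_u^0-\tfrac12R_\Omega(\sigma).$$

## 4 Fairness under Arbitrary Priors

Proofs for Sections 4.1 and 4.2 are in Appendix B. Proofs for Section 4.3 are in Appendix C.

### 4.1 Score disparity

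**Theorem 4.1.** *For every prior and every $\sigma>0$,*
$$|\mathcal F_s(\sigma)-\mathcal F_s^0|\le|\Omega\theta_*|\,\rho .$$
*Equality holds for the point mass at $\theta_*+\rho\,\Omega\theta_*/|\Omega\theta_*|$.*

For scores, the worst prior of a given inaccuracy is thus one that ignores the signal.

### 4.2 Utility disparity: worst-case size

Utilities also count the effort that agents waste by reacting to noise, and here the dimension matters. Define
$$\psi(x)=\Big(\frac{x}{\log(ex)}\Big)^{1/4}\quad(x\ge1),\qquad d_Q=\frac{\operatorname{Tr}Q^4}{\|Q\|^4}\in[1,d].$$
The function $\psi$ is increasing and $\psi(1)=1$. The number $d_Q$ is an effective dimension of $Q$.

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that the following hold for all $d$, $\theta_*$ and $A_1\prec A_2$.*

1. *For every prior and every $\sigma>0$,*
$$0\le\mathcal F_u^0-\mathcal F_u(\sigma)\le C\lambda_1\psi(d_\Omega)\,\rho^2 .$$
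2. *For every $k\le d$ and $0<\rho<\infty$, there are a finitely supported prior of inaccuracy $\rho^2$ and a $\sigma>0$ such that*
$$\mathcal F_u^0-\mathcal F_u(\sigma)\ge c\lambda_k\psi(k)\,\rho^2 .$$

*In particular, if $\lambda_1/\lambda_d$ is bounded, the supremum of $\mathcal F_u^0-\mathcal F_u(\sigma)$ over noise levels and priors of inaccuracy $\rho^2$ is $\Theta(\lambda_1\psi(d)\rho^2)$.*

The theorem determines how accurate beliefs must be to fix the sign of the disparity at every noise level.

**Corollary 4.3.** *Let $\Omega$ be a multiple of the identity. If $\rho^2<|\theta_*|^2/(2C\psi(d))$, then $\mathcal F_u$ shows Exploitation at every $\sigma$. If $|\theta_*|^2/(2c\psi(d))<\rho^2<\infty$, then some prior of inaccuracy $\rho^2$ shows Burden at some $\sigma$.*

This effect is absent for the prior $\mathcal N(\theta_0,\gamma^2I)$. In that case
$$R_\Omega(\sigma)=\frac{\sigma^4|\delta|_\Omega^2+\gamma^4\sigma^2\operatorname{Tr}\Omega}{(\gamma^2+\sigma^2)^2}\le\lambda_1\rho^2$$
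in every dimension. For contrast, take $\Omega=I$, $|\theta_*|=1$ and $\rho^2=\psi(d)^{-1/2}$, and let $d\to\infty$. The priors become arbitrarily accurate, and both $\mathcal F_u^0$ and $\mathcal F_u^\infty$ tend to $1/2$. Yet for the priors of part 2 with $k=d$, we have $\inf_\sigma\mathcal F_u(\sigma)\to-\infty$.

Averaging the upper bound over $\theta_*$ answers Chen's question.

**Corollary 4.4.** *Let $G_0,G_1$ be distributions on $\mathbb R$ with mean zero and variance at most $v$. If $\theta_*\sim G_0$, the posterior mean computed under $G_1$ has mean squared error at most $C'v$ for every $\sigma>0$, where $C'$ is an absolute constant.*

### 4.3 Utility disparity: boundedness and shape

Finite variance is sufficient for boundedness, but it is not necessary. What matters is the prior mass of thin shells. For $r\ge e$, let
$$J(r)=\frac{r^2}{\sqrt{\log r}}\;\pi\Big(\big|\,|\theta-\theta_*|-r\,\big|\le\frac r{\sqrt{\log r}}\Big).$$

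**Theorem 4.5.** *For any prior, $\mathcal F_u$ is bounded on $(0,\infty)$ if and only if*
$$\limsup_{r\to\infty}J(r)<\infty .$$
*Whether this condition holds does not depend on $\theta_*$ or on the costs. If it fails, then $\inf_\sigma\mathcal F_u(\sigma)=-\infty$. If $J(r)\to0$, which is the case when $\rho<\infty$, then $\mathcal F_u(\sigma)\to\mathcal F_u^\infty$ as $\sigma\to\infty$.*

For example, suppose the prior density is proportional to $|\theta|^{-d-2}(\log|\theta|)^p$ for large $|\theta|$. Then $J(r)$ has order $(\log r)^{p-1}$, so the disparity is bounded exactly when $p\le1$. A multivariate Student prior gives a bounded disparity exactly when it has at least two degrees of freedom. Under a Cauchy prior, Bayesian agents have an unbounded disparity, as naive agents do.

We next ask when the disparity is smallest at an intermediate noise level.

**Lemma 4.6.** *Suppose the prior has a finite fourth moment and covariance $\Sigma$. Let $\kappa=\operatorname{Tr}(\Omega\Sigma^2)-2\delta^\top\Omega\Sigma\delta$. As $\sigma\to\infty$,*
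$$\mathcal F_u(\sigma)=\mathcal F_u^\infty-\frac{\kappa}{2\sigma^2}+o(\sigma^{-2}).$$
*If $\kappa>0$ and $\theta_*$ is in the support of the prior, then $\mathcal F_u$ is non-monotone and attains its global minimum at some $\sigma\in(0,\infty)$.*

For $\Sigma=\gamma^2I$, the condition $\kappa>0$ reads $\gamma^2>2|\delta|_\Omega^2/\operatorname{Tr}\Omega$. This is the condition $\gamma>\gamma_c$ of Avasarala et al. Their count of Neutrality points, however, has no general analogue.

**Lemma 4.7.** *For all $d$, $\theta_*$ and $A_1\prec A_2$, there is a prior symmetric about $\theta_*$ for which $\mathcal F_u$ is bounded and changes sign infinitely often. For every $n$, some finitely supported prior gives at least $n$ points of Neutrality.*

## 5 Fairness under Unequal Priors

Now let group $g$ hold its own prior, with inaccuracy $\rho_g^2<\infty$. We need no relation between the two priors, and no commutativity condition on the costs. The proof is in Appendix D.

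**Theorem 5.1.** *For every $\sigma>0$,*
$$|\mathcal F_s(\sigma)-\mathcal F_s^0|\le|A_1^{-1}\theta_*|\rho_1+|A_2^{-1}\theta_*|\rho_2,$$
$$-C\|A_1^{-1}\|\psi(d)\rho_1^2\le\mathcal F_u(\sigma)-\mathcal F_u^0\le C\|A_2^{-1}\|\psi(d)\rho_2^2 .$$
*When the cost matrices are multiples of the identity, each side of the second bound is attained up to an absolute constant.*

Under a common prior, the utility disparity never exceeds its full-information value. With unequal priors, the factor $\psi(d)$ can also work against the high-cost group.

## 6 Conclusion and Limitations

We have determined when, and to what extent, Bayesian updating limits disparities in this model.

- The accuracy of the prior controls the score disparity with no dependence on dimension.
- It controls the utility disparity up to a factor of order $(d/\log d)^{1/4}$, and this factor is necessary.
- The utility disparity is bounded exactly under the shell condition of Theorem 4.5.

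**Limitations and Future Work.** We keep linear scores, quadratic costs and Gaussian noise. We have not optimized the constants, and the bounds of Theorem 4.2 need not match when $\Omega$ is badly conditioned. The lower bound uses $\exp(\Theta(\sqrt{d\log d}))$ atoms. It would be useful to know which structured classes of priors admit a dimension-free bound.

## Appendix A. Proofs for the equilibrium computation

**Proof of Lemma 3.1.** The agent maximizes the strictly concave function $\hat\theta^\top\Delta x-\frac12|\Delta x|^2_{A_g}$, so $\Delta x_g=A_g^{-1}\hat\theta$. Her realized gain is
$$\theta_*^\top A_g^{-1}\hat\theta-\tfrac12|\hat\theta|^2_{A_g^{-1}}=\tfrac12|\theta_*|^2_{A_g^{-1}}-\tfrac12|\hat\theta-\theta_*|^2_{A_g^{-1}} .$$
Take expectations and subtract across groups. ∎

**Notation for the remaining proofs.** For $\theta\sim\pi$, put $\xi=\theta-\theta_*$, and let $\nu$ be the law of $u=\xi/\sigma$. Define
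$$L_u(z)=e^{u^\top z-|u|^2/2}=e^{|z|^2/2-|u-z|^2/2},\qquad D(z)=\int L_u(z)\,d\nu(u),\qquad f=\log D .$$
Then $\mathbb EL_u(Z)=\mathbb ED(Z)=1$. Given $Z=z$, the posterior of $u$ is $L_u(z)\,d\nu(u)/D(z)$, and $\langle\cdot\rangle$ denotes its expectation. Its mean is $m(z)=\nabla f(z)$ and its covariance is $\nabla^2f(z)$, so $f$ is convex. Set
$$M=\mathbb E[m(Z)m(Z)^\top],\qquad V=\mathbb E\nabla^2f(Z),\qquad K=K(\sigma)=-\mathbb Ef(Z)\ge0 .$$
Thus
$$\hat\theta-\theta_*=\sigma m(Z),\qquad R_Q(\sigma)=\sigma^2\operatorname{Tr}(QM),\qquad \mathbb E\langle uu^\top\rangle=M+V .$$
When $\rho<\infty$, let $a=\rho/\sigma$ and $\mu=\int u\,d\nu$. Jensen's inequality gives
$$f(z)\ge\mu^\top z-a^2/2,\qquad|\mu|\le a,\qquad K\le a^2/2. \tag{1}$$

The next estimate is standard; a similar one is used in Lemma 1 of Chen (2023).

**Lemma A.1.** *If $\nu(|u|\le b)\ge p>0$, then*
$$pe^{-b|z|-b^2/2}\le D(z)\le e^{|z|^2/2},\qquad|m(z)|\le2|z|+b+\sqrt{2\log(1/p)},$$
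*and $\langle|u|^n\rangle\le C_{n,p}(1+b+|z|)^n$ for every $n\ge1$.*

*Proof.* The bounds on $D$ follow from the two expressions for $L_u$. They give
$$\big\langle e^{|u-z|^2/2}\big\rangle=e^{|z|^2/2}/D(z)\le p^{-1}e^{(|z|+b)^2/2}.$$
By Jensen's inequality, $|m-z|^2\le(|z|+b)^2+2\log(1/p)$. By Markov's inequality, the event $|u-z|^2>(|z|+b)^2+x$ has posterior probability at most $e^{-x/2}/p$. Integrating this tail bounds the moments. ∎

Hence $f$ and all posterior moments grow polynomially in $z$, locally uniformly in $\sigma\in(0,\infty)$. This justifies the differentiations under the expectation and the integrations by parts below. It also shows that $R_Q$ is continuous. Gaussian integration by parts gives
$$\mathbb E[m(Z)Z^\top]=V. \tag{2}$$

The next identity is a case of the formula of Verdú (2010). We include a proof that requires no moments.

**Lemma A.2.** *For every prior, $K(\sigma)=\frac12\int_0^{1/\sigma^2}R(t^{-1/2})\,dt$.*

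*Proof.* With $\beta=1/\sigma$, we have $\beta\,\partial_\beta f=\langle u^\top z-|u|^2\rangle$. By (2),
$$\beta\frac{dK}{d\beta}=-\operatorname{Tr}V+\operatorname{Tr}(M+V)=\beta^2R .$$
So $dK/dt=R/2$ for $t=\beta^2$. Restricting the prior to $\{|\xi|\le r\}$ and using (1) gives $0\le K\le-\log\pi(|\xi|\le r)+tr^2/2$. Letting $t\to0$ and then $r\to\infty$ shows that $K\to0$ as $t\to0$. ∎

## Appendix B. Proofs for the size of the disparities

### B.1 Upper bounds

We bound the error at a single noise level in terms of $K$. We first perturb the noise, and then perturb the prior.

**Lemma B.1.** *For every $\nu$ and every $Q\succ0$,*
$$\tfrac12|\mathbb Em(Z)|^2+\tfrac14\operatorname{Tr}V^2\le K, \tag{3}$$
$$\operatorname{Tr}(QM)\le2\|Q\|K+2(\operatorname{Tr}Q^4)^{1/4}K^{3/4}. \tag{4}$$

*Proof.* Let $H\succeq0$, $v\in\mathbb R^d$ and $Y=(I+H)Z+v$. Since $\mathbb Ee^{f(Z)}=1$, the Gibbs variational inequality gives
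$$\mathbb Ef(Y)\le\mathrm{KL}(Y\,\|\,Z)=\tfrac12|v|^2+\operatorname{Tr}\big(H+\tfrac12H^2-\log(I+H)\big)\le\tfrac12|v|^2+\operatorname{Tr}H^2 .$$
Convexity of $f$ and (2) give
$$\mathbb Ef(Y)\ge-K+v^\top\mathbb Em(Z)+\operatorname{Tr}(HV).$$
Taking $v=\mathbb Em(Z)$ and $H=V/2$ proves (3).

Next, let $H$ be symmetric, and let $\tilde f$ be the function $f$ for the law of $(I-H)u$. Then
$$\tilde f(z)-f(z)=\log\big\langle\exp\big(-u^\top Hz+u^\top Hu-\tfrac12u^\top H^2u\big)\big\rangle .$$
Apply Jensen's inequality to the posterior and take expectations. Since $\mathbb E\tilde f(Z)\le0$, identity (2) yields
$$K\ge-\operatorname{Tr}(HV)+\operatorname{Tr}\big(H(M+V)\big)-\tfrac12\operatorname{Tr}\big(H^2(M+V)\big).$$
The terms $\operatorname{Tr}(HV)$ cancel. Put $x=\operatorname{Tr}(QM)$, take $H=hQ$, and optimize over $h\in\mathbb R$. We obtain
$$x^2\le2K\operatorname{Tr}\big(Q^2(M+V)\big)\le2K\|Q\|x+4(\operatorname{Tr}Q^4)^{1/2}K^{3/2}.$$
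The last step uses $Q^2\preceq\|Q\|Q$, the Cauchy–Schwarz inequality and (3). Finally, $x^2\le\alpha_1x+\alpha_2$ with $\alpha_1,\alpha_2\ge0$ implies $x\le\alpha_1+\sqrt{\alpha_2}$. ∎

**Proof of Theorem 4.1.** By (3) and (1),
$$|\mathbb E[\hat\theta-\theta_*]|\le\sigma\sqrt{2K}\le\rho. \tag{5}$$
Now apply Lemma 3.1. For a point mass, $\hat\theta$ is the location of the mass, which gives the equality case. ∎

**Lemma B.2.** *There is an absolute constant $C_0$ such that $R_Q(\sigma)\le C_0\|Q\|\psi(d_Q)\rho^2$ for every prior, every $Q\succ0$ and every $\sigma>0$.*

*Proof.* We may assume $\|Q\|=1$ and $0<a<\infty$. We must show that $\operatorname{Tr}(QM)\le C_0\psi(d_Q)a^2$. Put $\ell=\log(ed_Q)\ge1$ and $q=(2d_Q)^{1/4}\in[1,e^{\ell/4}]$. By (1) and (4), every law $\nu$ with second moment at most $a^2$ satisfies
$$\mathbb E|m(Z)|_Q^2\le a^2+qa^{3/2}. \tag{6}$$
If $a\ge\sqrt\ell/16$, the right side is at most $(1+4q\ell^{-1/4})a^2\le6\psi(d_Q)a^2$.

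Suppose now that $a<\sqrt\ell/16$. Let $\tau=\ell/(8a)$, so that $\tau>2\sqrt\ell>a$. Choose a unit vector $v$ with $\mu=|\mu|v$, and let $G=\{z:v^\top z\ge-\tau\}$.

On $G$, inequality (1) gives $D\ge e^{-a\tau-a^2/2}\ge e^{-\ell/7}$. Since $|m|_Q^2\le\langle|u|^2\rangle$,
$$\mathbb E\big[|m(Z)|_Q^2\mathbf 1_G(Z)\big]\le e^{\ell/7}\,\mathbb E\int|u|^2L_u(Z)\,d\nu=e^{\ell/7}a^2 .$$
As $\psi(d_Q)=(e^{\ell-1}/\ell)^{1/4}$, this is at most an absolute constant times $\psi(d_Q)a^2$.

Off $G$, we have $L_{-\tau v}\ge e^{\tau^2/2}$. A Gaussian change of measure gives
$$\mathbb E\big[|m(Z)|_Q^2\mathbf 1_{G^c}(Z)\big]\le e^{-\tau^2/2}\,\mathbb E|m(Z-\tau v)|_Q^2 .$$
The function $z\mapsto m(z-\tau v)+\tau v$ is the posterior mean for the law of $u+\tau v$. That law has second moment at most $(2\tau)^2$. Applying (6) to it,
$$\mathbb E|m(Z-\tau v)|_Q^2\le2\tau^2+2\big(4\tau^2+q(2\tau)^{3/2}\big)\le18q\tau^2 .$$
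Now $a^{-2}=64\tau^2/\ell^2$, the function $y^2e^{-y/2}$ decreases for $y\ge4$, and $\tau^2\ge4\ell$. Therefore
$$a^{-2}\,\mathbb E\big[|m(Z)|_Q^2\mathbf 1_{G^c}(Z)\big]\le\frac{18\cdot64\,q}{\ell^2}\,\tau^4e^{-\tau^2/2}\le18\cdot64\cdot16\,e^{\ell/4-2\ell}.$$
This is bounded by an absolute constant, and $\psi\ge1$. ∎

**Proof of Theorem 4.2, part 1.** Combine Lemma 3.1 with Lemma B.2 for $Q=\Omega$, and take $C=C_0/2$. ∎

**Proof of Corollary 4.4.** For fixed $\theta_*$, Lemma B.2 bounds the risk by $C_0(v+\theta_*^2)$; its proof does not use $\theta_*\ne0$. Averaging over $G_0$ gives at most $2C_0v$. ∎

### B.2 The lower bound

We construct a prior for which $K$ changes substantially over a short interval of noise levels. By Lemma A.2, the risk is large somewhere in that interval.

**Proof of Theorem 4.2, part 2.** It suffices to find, in dimension $k$, a finitely supported prior with $\rho>0$ and a noise level such that $R(\sigma)\ge c_0\psi(k)\rho^2$, where $c_0>0$ is absolute. To see this, place $\xi$ in the span of the top $k$ eigenvectors of $\Omega$. The posterior then depends only on the projection of $Z$ to that span, and $R_\Omega\ge\lambda_kR$. Scaling $\xi$ and $\sigma$ together gives any prescribed $\rho$.

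A point mass has $R=\rho^2$, which handles bounded $k$. We therefore assume that $k$ exceeds a sufficiently large absolute constant. Put
$$\ell=\log k,\qquad b=(k\ell)^{1/4},\qquad N=\lceil e^{b^2/2+4\ell}\rceil,$$
so that $\log N\le b^2/2+5\ell$.

*Step 1: a set of directions.* Let $U$ be uniform on the unit sphere in $\mathbb R^k$. Its first coordinate has density $c_k(1-x^2)^{(k-3)/2}$ on $[-1,1]$, where $c_k\ge1/2$. Let $x_0=b/\sqrt k$ and $x_1=x_0+1/k$. Then
$$p:=\mathbb P(U_1\ge x_0)\ge\frac1{2k}(1-x_1^2)^{k/2}.$$
For large $k$, we have $x_1^2\le1/2$, $kx_1^2\le b^2+1$ and $kx_1^4\le2\ell$. Since $\log(1-y)\ge-y-y^2$ on $[0,1/2]$, it follows that $\log(1/p)\le b^2/2+2\ell+2$. Hence $Np\ge k$.

Take $N$ independent copies $U^{(i)}$ of $U$, independent of $Z$. Given $Z$, the probability that $Z^\top U^{(i)}<x_0|Z|$ for all $i$ is at most $e^{-k}$. Also $\mathbb E|Z|\ge\sqrt{k-1}$, because $\operatorname{Var}|Z|\le1$ by the Gaussian Poincaré inequality. Thus, for large $k$,
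$$\mathbb E\max_iZ^\top U^{(i)}\ge\sqrt{k-1}\,(x_0-2e^{-k})\ge b-\frac bk-2\sqrt k\,e^{-k}\ge b-\frac1b .$$
So we can fix unit vectors $v_1,\dots,v_N$ with $\mathbb E\max_iv_i^\top Z\ge b-1/b$.

*Step 2: the prior.* Let $\xi=8\sqrt\ell\,e_1$ with probability $1-1/k$. With the remaining probability, let $\xi=bv_i$ for a uniformly random index $i$. Then
$$\rho^2\le64\ell+b^2/k\le65\ell .$$
Write $D_\beta=N^{-1}\sum_iL_{\beta bv_i}$. At $\sigma=1$, we have $D\ge(kN)^{-1}\max_iL_{bv_i}$. Hence
$$K(1)\le\ell+\log N+\frac{b^2}2-b\Big(b-\frac1b\Big)\le7\ell .$$

*Step 3: a slightly smaller noise level.* Let $h=8\sqrt\ell/b=8(\ell/k)^{1/4}\le1$ and $\beta=1+h$. We use the identity $L_{\beta u}=L_u^\beta e^{-\beta h|u|^2/2}$ and the inequality $\sum y_i^\beta\le(\sum y_i)^\beta$ for $y_i\ge0$. They give
$$D_\beta\le e^{h(\log N-\beta b^2/2)}D_1^\beta\le e^{5h\ell-h^2b^2/2}D_1^\beta\le e^{-27\ell}D_1^\beta .$$
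Since $\beta/2\le1$, we have $\mathbb ED_1^{\beta/2}\le1$. Also $\mathbb EL_u^{1/2}=e^{-|u|^2/8}$. At $\sigma=1/\beta$, we have $D\le L_{8\beta\sqrt\ell e_1}+D_\beta$, and therefore
$$\mathbb E\sqrt D\le e^{-8\ell}+e^{-27\ell/2}\le2e^{-8\ell}.$$
Jensen's inequality gives $K(1/\beta)\ge-2\log\mathbb E\sqrt D\ge15\ell$.

*Step 4: the risk.* By Lemma A.2,
$$\int_1^{\beta^2}R(t^{-1/2})\,dt=2\big(K(1/\beta)-K(1)\big)\ge16\ell .$$
The interval has length at most $3h$. So for some $\sigma\in[1/\beta,1]$,
$$\frac{R(\sigma)}{\rho^2}\ge\frac{16\ell}{3h\cdot65\ell}=\frac2{195}\Big(\frac k{\log k}\Big)^{1/4}\ge\frac2{195}\psi(k).\qquad∎$$

**Proof of Corollary 4.3.** Here $\mathcal F_u^0=\lambda_1|\theta_*|^2/2$ and $d_\Omega=d$. Apply the two parts of Theorem 4.2, with $k=d$. ∎

## Appendix C. Proofs for boundedness and shape

In this appendix the dimension and the prior are fixed. For $\sigma>1$, put
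$$w=2\sqrt{\log\sigma},\qquad\text{so that }e^{w^2/2}=\sigma^2 .$$
Let $T(r)=\pi(|\xi|>r)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $d$, and they apply for all sufficiently large $\sigma$. The notation $\mathrm{poly}(w)$ denotes a quantity bounded by a polynomial in $w$ that may depend on $d$ and the prior.

### C.1 The risk at large noise levels

The next lemma shows that the error at large $\sigma$ is governed by the prior mass at distance about $\sigma w$ from $\theta_*$.

**Lemma C.1.** *Suppose $T(r)=O(r^{-2}\log r)$, so that $\theta_0$ exists. There are $c_d,C_d>0$, depending only on $d$, such that as $\sigma\to\infty$,*
$$\mathbb E|\hat\theta-\theta_0|^2\le C_d\,\sigma^2w\int_{||u|-w|\le w/4}e^{-(|u|-w)^2/8}\,d\nu+o(1), \tag{7}$$
$$\mathbb E|\hat\theta-\theta_0|^2\ge c_d\,\sigma^2w\;\nu\big(\big||u|-w\big|\le1\big)-o(1). \tag{8}$$

*Proof.* Integrating the tail assumption gives
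$$\int_{|u|>1/w}(1+|u|)\,d\nu\le\sigma^{-2}\,\mathrm{poly}(w). \tag{9}$$
Put $\Lambda=e^{(w-1)^2/2}=\sigma^2e^{-w+1/2}$.

*Step 1: removing negligible terms.* For large $\sigma$, Lemma A.1 gives $|m(z)|\le2|z|+3$. Hence
$$\mathbb E\big[|\sigma m(Z)|^2\mathbf 1_{|Z|>w+1}\big]\le\sigma^2e^{-(w+1)^2/2}\,\mathrm{poly}(w)=o(1).$$
For $|z|\le w+1$, partition the values of $u$ into three sets:

- the core $P=\{|u|\le1/w\}$;
- the set $B(z)$, which is $B_v=\{|u-wv|\le w/4\}$ if $z=sv$ with $|v|=1$ and $s\in[w-1,w+1]$, and is empty if $|z|<w-1$;
- the remainder $E(z)$.

Let $m_P,m_B,m_E$ be the integrals of $uL_u(z)/D(z)$ against $\nu$ over these sets. Set all three to zero for $|z|>w+1$.

For large $w$, we have $1/3\le L_u(z)\le3$ on $P$, and $\nu(P)\to1$. On $E(z)$, we have $L_u(z)\le\Lambda$. This is immediate if $|z|<w-1$. Otherwise it follows from $|u-z|\ge w/4-1$ and $(w/4-1)^2\ge4w$. By (9), $\int_{E(z)}L_u\,d\nu=o(1)$ uniformly in $z$. Thus
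$$\tfrac14\le D(z)-\int_{B(z)}L_u(z)\,d\nu\le4\qquad(|z|\le w+1). \tag{10}$$

The function $\sigma m_P$ is bounded by $12\int|\xi|\,d\pi$. For each fixed $z$, it tends to $\delta$, by dominated convergence in its numerator and in $D(z)$. So $\sigma m_P(Z)\to\delta$ in $L^2$.

For the remainder, note that $\mathbb E[L_u^2\mathbf 1_{L_u\le\Lambda}]\le\Lambda$. Minkowski's integral inequality, (9) and (10) give
$$\big(\mathbb E|\sigma m_E(Z)|^2\big)^{1/2}\le4\sigma\sqrt\Lambda\int_{|u|>1/w}|u|\,d\nu\le e^{-w/2}\,\mathrm{poly}(w)=o(1).$$
Since $\hat\theta-\theta_0=\sigma m(Z)-\delta$, we conclude that $\hat\theta-\theta_0-\sigma m_B(Z)\to0$ in $L^2$. It therefore suffices to prove (7) and (8) for $\mathbb E|\sigma m_B(Z)|^2$, at the cost of a factor $2$ in the constants.

*Step 2: polar coordinates.* For a unit vector $v$ and $s\in[w-1,w+1]$, define
$$g_v(s)=\int_{B_v}L_u(sv)\,d\nu,\qquad p_v(s)=e^{-s^2/2}g_v(s)=\int_{B_v}e^{-|u-sv|^2/2}\,d\nu .$$
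On $B_v$, we have $3w/4\le u^\top v\le|u|\le5w/4$. Together with (10), this gives $|m_B(sv)|\asymp w\min\{1,g_v(s)\}$. Hence
$$\mathbb E|\sigma m_B(Z)|^2\asymp\sigma^2w^{d+1}\int\Phi(v)\,dv,\qquad\Phi(v)=\int_{w-1}^{w+1}e^{-s^2/2}\min\{1,g_v(s)\}^2\,ds. \tag{11}$$
Here $dv$ is surface measure on the unit sphere, or counting measure if $d=1$. If $\nu(B_v)=0$, then $\Phi(v)=0$. Otherwise,
$$\Phi(v)=\int_{w-1}^{w+1}p_v(s)\,e^{-|\log g_v(s)|}\,ds,\qquad\frac{3w}4\le(\log g_v)'(s)\le\frac{5w}4 . \tag{12}$$
The derivative bound holds because $(\log g_v)'$ is a weighted average of $u^\top v$ over $B_v$.

*Step 3: the upper bound.* By (12), $\int e^{-|\log g_v|}ds\le8/(3w)$. Also $|u-sv|^2\ge\frac12|u-wv|^2-1$. Therefore
$$\Phi(v)\lesssim\frac1w\int_{B_v}e^{-|u-wv|^2/4}\,d\nu .$$
The part of any sphere inside a ball of radius $t$ has area $\lesssim t^{d-1}$. Hence $w^{d-1}\int e^{-|u-wv|^2/8}dv\lesssim1$, uniformly in $u$. Since $|u-wv|\ge\big||u|-w\big|$, we get
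$$w^{d-1}\int e^{-|u-wv|^2/4}\,dv\lesssim e^{-(|u|-w)^2/8}.$$
Moreover, $u\in B_v$ forces $\big||u|-w\big|\le w/4$. Substituting in (11) and exchanging the integrals proves (7).

*Step 4: the lower bound.* Let $n(v)=\nu(|u-wv|\le2)$. For $w\ge8$, we have $p_v(s)\ge e^{-9/2}n(v)$ on $[w-1,w+1]$. By (9), for large $\sigma$ and all $v$,
$$g_v(w-1)\le\Lambda\,\nu(|u|>1/w)\le1/e .$$
If $g_v(w+1)\ge1$, then by (12) we have $\log g_v\in[-1,0]$ on an interval of length at least $4/(5w)$. In this case $\Phi(v)\gtrsim n(v)/w$. If $g_v(w+1)<1$, then
$$n(v)\le e^{9/2}p_v(w+1)\lesssim\sigma^{-2}e^{-w}.$$
In both cases $n(v)\lesssim w\Phi(v)+\sigma^{-2}e^{-w}$. By (11),
$$\sigma^2w^d\int n(v)\,dv\lesssim\mathbb E|\sigma m_B(Z)|^2+o(1).$$
If $\big||u|-w\big|\le1$, every unit vector $v$ within $1/w$ of $u/|u|$ satisfies $|u-wv|\le2$. These vectors have measure $\gtrsim w^{1-d}$. So the left side is $\gtrsim\sigma^2w\,\nu(||u|-w|\le1)$, which proves (8). ∎

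### C.2 Proofs for Section 4.3

**Proof of Theorem 4.5.** Since $\lambda_dR\le R_\Omega\le\lambda_1R$, the disparity $\mathcal F_u$ is bounded exactly when $R$ is. If $R$ is unbounded, then $\inf\mathcal F_u=-\infty$. Choose $r_0$ with $\pi(|\xi|\le r_0)\ge1/2$. Lemma A.1 gives $|\sigma m(Z)|\le2\sigma|Z|+r_0+2\sigma$. So $R$ is bounded on every interval $(0,\sigma_0]$, and only large $\sigma$ matters.

Call $[r-r/\sqrt{\log r},\,r+r/\sqrt{\log r}]$ the *window* at $r$. For large $r$, this window, enlarged by any fixed amount, is covered by a bounded number of half-length windows centered in $[r/2,2r]$. Hence the finiteness of $\bar J=\limsup J$ is unchanged if we halve the windows or move $\theta_*$.

*Sufficiency.* Suppose $\bar J<\infty$. The interval $[r,2r]$ is covered by $O(\sqrt{\log r})$ windows, each of mass $O(r^{-2}\sqrt{\log r})$ under the law of $|\xi|$. Summing over dyadic intervals gives $T(r)=O(r^{-2}\log r)$, so Lemma C.1 applies.

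For $x\in[3w/4,5w/4]$, we have $\sqrt{\log(\sigma x)}\sim w/2$. So for large $\sigma$, the window at $\sigma x$ has half-length at least $\sigma$, and
$$\nu\big(\big||u|-x\big|\le1\big)\lesssim\frac{J(\sigma x)}{\sigma^2w}.$$
The integral in (7) is at most $\sum_je^{-j^2/8}\,\nu(||u|-w-j|\le1)$, where the sum is over integers $|j|\le w/4$. It follows that
$$\limsup_{\sigma\to\infty}\mathbb E|\hat\theta-\theta_0|^2\lesssim\bar J .$$
Thus $R$ is bounded. If $\bar J=0$, then $\hat\theta\to\theta_0$ in $L^2$, so $\mathcal F_u\to\mathcal F_u^\infty$. If $\rho<\infty$, then $T(r)=o(r^{-2})$, so $\bar J=0$.

*Necessity.* Suppose $R$ is bounded. By Lemma A.2, $K=O(\sigma^{-2})$. Since $2(1-\sqrt D)\le-\log D$,
$$\mathbb E(\sqrt D-1)^2=2-2\,\mathbb E\sqrt D\le K .$$
Let $u\sim\nu$ be independent of $Z$. The law of $u+Z$ has density $D$ with respect to the law of $Z$. Also $|u+Z|\ge|u|$ with conditional probability at least $1/2$. Using $D\le2+2(\sqrt D-1)^2$, we obtain
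$$\tfrac12\nu(|u|>w+1)\le\mathbb E\big[D(Z)\mathbf 1_{|Z|>w+1}\big]\le2\,\mathbb P(|Z|>w+1)+2K=O(\sigma^{-2}).$$
Taking $r=\sigma(w+1)$ shows that $T(r)=O(r^{-2}\log r)$.

We may now apply (8), whose left side is bounded. With $r=\sigma w$, it gives
$$\pi\big(\big||\xi|-r\big|\le r/w\big)=O(w/r^2).$$
Every large $r$ has this form, and $w\le2\sqrt{\log r}$. So the half-length window at $r$ has mass $O(r^{-2}\sqrt{\log r})$. Hence $\bar J<\infty$. ∎

**Proof of Lemma 4.6.** Let $t=\sigma^{-2}$, and define
$$\varphi(y,t)=\log\int e^{\xi^\top y-t|\xi|^2/2}\,d\pi,\qquad\eta=\nabla_y\varphi,\qquad W=\nabla_y^2\varphi .$$
At $y=\sqrt t\,Z$, the quantities $\eta$ and $W$ are the posterior mean and covariance of $\xi$. Let $\mathcal H=\partial_t+\frac12\sum_i\partial_{y_i}^2$. From $\mathcal He^\varphi=0$ we get $\mathcal H\varphi=-|\eta|^2/2$, and hence $\mathcal H\eta=-W\eta$. The density of $\sqrt tZ$ solves the heat equation, so
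$$\frac d{dt}R_\Omega(t^{-1/2})=\mathbb E\,\mathcal H(\eta^\top\Omega\eta)=\mathbb E\big[\operatorname{Tr}(\Omega W^2)-2\eta^\top\Omega W\eta\big]. \tag{13}$$

Fix $Z$ and let $t\to0$. The likelihood is at most $e^{|Z|^2/2}$ and tends to $1$. So the posterior moments of $\xi$ up to order four tend to the prior moments, and the integrand of (13) tends to $\kappa$. Its absolute value is at most $3\lambda_1\langle|\xi|^4\rangle$.

On $\{|Z|\le\sqrt\sigma\}$, inequality (1) gives $D\ge1-o(1)$. This event therefore contributes at most $(1+o(1))\int|\xi|^4d\pi$ to $\mathbb E\langle|\xi|^4\rangle$. Its complement contributes $o(1)$, by Lemma A.1. By Fatou's and Scheffé's lemmas, $\langle|\xi|^4\rangle$ converges in $L^1$. The integrand of (13) is thus uniformly integrable as $t\to0$, and the derivative tends to $\kappa$. Since $R_\Omega\to|\delta|_\Omega^2$ by Theorem 4.5, integration gives the expansion.

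Suppose $\theta_*$ is in the support. For $\varepsilon>0$, apply Lemma A.1 with $b=\varepsilon/\sigma$ and $p=\pi(|\xi|\le\varepsilon)$. This gives $\limsup_{\sigma\to0}R(\sigma)\le\varepsilon^2$. So $\mathcal F_u(\sigma)\to\mathcal F_u^0\ge\mathcal F_u^\infty$ as $\sigma\to0$. If $\kappa>0$, the continuous function $\mathcal F_u$ takes a value below both of its endpoint limits. It is therefore non-monotone and has an interior global minimum. ∎

**Proof of Lemma 4.7.** Choose $\Gamma$ with $\lambda_dc_d\Gamma/3>|\theta_*|_\Omega^2$, where $c_d$ is the constant in (8). Let $\varepsilon_j=\Gamma\sqrt j\,16^{-j}$, and choose $j_0$ with $\sum_{j\ge j_0}\varepsilon_j\le1/2$. Give $\xi$ mass $\varepsilon_j/2$ at each of $\pm4^je_1$ for $j\ge j_0$, and put the remaining mass at $0$.

Then $\theta_0=\theta_*$ and $T(r)=O(r^{-2}\sqrt{\log r})$. It follows that $J$ is bounded, so $\mathcal F_u$ is bounded by Theorem 4.5. Lemma C.1 also applies, and it estimates $R$ itself.

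If $\sigma w=4^j$, then $w\le3\sqrt j$ for large $j$, and $\sigma^2w\varepsilon_j=\Gamma\sqrt j/w\ge\Gamma/3$. By (8), $\mathcal F_u(\sigma)<0$ for large $j$. If $\sigma w=2\cdot4^j$, the domain of integration in (7) contains no atom. So $R(\sigma)=o(1)$, and $\mathcal F_u(\sigma)>0$ for large $j$. These noise levels alternate, which gives infinitely many sign changes.

Finally, condition this prior on $|\xi|\le4^i$ and let $i\to\infty$. At each fixed $\sigma$, the posterior means converge pointwise. They are dominated by the bound of Lemma A.1 with $b=0$ and $p=1/2$. So $\mathcal F_u(\sigma)$ converges, and any finite number of the sign changes persists for large $i$. By continuity, each sign change gives a point of Neutrality. ∎

## Appendix D. Proofs for Unequal Priors

**Proof of Theorem 5.1.** Let $\hat\theta_g$ and $R^{(g)}$ be the posterior mean and the risk for group $g$. By Lemma 3.1,
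$$\mathcal F_s-\mathcal F_s^0=\theta_*^\top A_1^{-1}\mathbb E[\hat\theta_1-\theta_*]-\theta_*^\top A_2^{-1}\mathbb E[\hat\theta_2-\theta_*],$$
$$\mathcal F_u-\mathcal F_u^0=-\tfrac12R^{(1)}_{A_1^{-1}}(\sigma)+\tfrac12R^{(2)}_{A_2^{-1}}(\sigma).$$
Apply (5) to the first identity and Lemma B.2 to the second. For sharpness, give one group the point mass at $\theta_*$, and give the other the prior of Appendix B.2 with $k=d$. ∎
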